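# Representation of a biobjective non-dominated set by one linear-time feasibility test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vaz, Paquete, Fonseca, Klamroth and Stiglmayr gave polynomial time bounds for choosing $k$ representatives from $n$ given non-dominated points in the plane, with respect to uniformity, coverage, the $\epsilon$-indicator, or any combination of these measures. This article gives a short, self-contained proof covering all seven problems. A single left-to-right scan decides whether some subset of exactly $k$ points meets thresholds on all three measures. Assuming constant-time evaluation of distances and ratios, this yields deterministic bounds of $\mathcal O(n\log n)$, $\mathcal O(n^3)$ and $\mathcal O(n^5)$ for one, two and three measures. These imply all of the original bounds and improve the four multiobjective ones.

*Keywords:* multiobjective discrete optimization, representation, threshold algorithm, path lengths

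## 1. Introduction

A non-dominated set is often too large to inspect, and a decision maker may prefer to see only $k$ of its $n$ points. Such a selection can be judged by its *uniformity* and *coverage*, proposed by Sayin [1], or by the *$\epsilon$-indicator* [2]. Vaz et al. [3] studied the seven problems that these measures and their combinations define for a biobjective non-dominated set. Their main result is the list of time bounds reproduced in Table 1. We prove it in the following stronger form.

**Theorem 1.1.** *Let $B\subset\mathbb R^2$ consist of $n$ mutually non-dominated points with positive components, and let $1\le k\le n$. Measure distances in a $p$-norm, $1\le p\le\infty$, and assume that distances and ratios are evaluated and compared in constant time. There are deterministic algorithms that compute*

1. *an optimal $k$-subset of $B$ for any one of the three measures in $\mathcal O(n\log n)$ time;*
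2. *all non-dominated vectors of measure values, with a $k$-subset attaining each, in $\mathcal O(n^3)$ time for any two measures and in $\mathcal O(n^5)$ time for all three.*

| Measures | Dynamic programming [3] | Threshold algorithm [3] | Theorem 1.1 |
|---|---|---|---|
| Any single measure | $\mathcal O(kn+n\log n)$ | $\mathcal O(n^2\log n)$ | $\mathcal O(n\log n)$ |
| Coverage, uniformity | $\mathcal O(kn^4\log n)$ | $\mathcal O(n^4)$ | $\mathcal O(n^3)$ |
| $\epsilon$-indicator, uniformity | $\mathcal O(kn^4\log n)$ | $\mathcal O(n^4)$ | $\mathcal O(n^3)$ |
| Coverage, $\epsilon$-indicator | $\mathcal O(kn^4\log n)$ | $\mathcal O(n^3\log n)$ | $\mathcal O(n^3)$ |
| All three | $\mathcal O(kn^6\log n)$ | $\mathcal O(n^6)$ | $\mathcal O(n^5)$ |

Table 1: Time bounds for the seven representation problems.

The best bounds in [3] come from three different methods. Single measures use dynamic programs, with three successive accelerations in the case of coverage. Coverage together with the $\epsilon$-indicator uses set covering with the consecutive ones property. The other combinations use a graph in which the path lengths form an interval, which is shown by an exchange argument [3, Proposition 6.1].

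We keep the graph formulation of [3] and observe that the predecessors of a node form a window that only moves to the right. One induction then gives both the interval property and a recursion that takes linear time. The resulting test is fast enough for all seven problems, so the accelerated dynamic programs, the set covering algorithms and the exchange argument are not needed. A close precedent is the linear-time algorithm of Lucertini, Perl and Simeone [4] for cutting a weighted path into a given number of pieces whose weights lie between two bounds.

For a single measure, bounds of order $n\log n$ are not new. Bringmann, Friedrich and Klitzke [5] obtain one for the $\epsilon$-indicator with a randomized algorithm. Cabello [6] treats Euclidean coverage with a greedy test and the sorted-matrix selection of Frederickson and Johnson [7], and Akagi and Nakano [8] apply sorted-matrix search to dispersion on a line. We use the same search principle, in a version that needs only sorting and binary search and is proved in full. For the four multiobjective bounds we know of no earlier proof other than [3].

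Section 2 fixes the notation and Section 3 presents the test. Sections 4 and 5 prove the two parts of Theorem 1.1, and Section 6 concludes.

## 2. Definitions and Notation

### 2.1. Representation problems

After sorting in $\mathcal O(n\log n)$ time, the points $b_i=(b_i^1,b_i^2)$ of $B$ satisfy $b_1^1<\dots<b_n^1$ and $b_1^2>\dots>b_n^2$. We identify $b_i$ with its index $i$, and write $[a,z]$ for the set of integers from $a$ to $z$. Define two $n\times n$ matrices, whose entries are evaluated on demand:

$$d(i,j)=\|b_i-b_j\|_p,\qquad \epsilon(i,j)=\max\{b_j^1/b_i^1,\ b_j^2/b_i^2\}.$$

The uniformity, coverage and $\epsilon$-indicator of a $k$-subset $R\subseteq[1,n]$ are

$$I_U(R)=\min_{\substack{i,j\in R\\ i\ne j}}d(i,j),\qquad I_C(R)=\max_{j\in[1,n]}\min_{i\in R}d(i,j),\qquad I_\epsilon(R)=\max_{j\in[1,n]}\min_{i\in R}\epsilon(i,j).$$

The objectives $I_C$, $I_\epsilon$ and $-I_U$ are minimized. When several are considered together, we seek the *non-dominated* objective vectors, meaning those that are minimal in the componentwise order.

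For $k=1$, uniformity is the constant $+\infty$ and can be dropped. We therefore assume $k\ge2$ whenever it is an objective. Every value of a measure is then an entry of its matrix.

### 2.2. General properties

We use one geometric fact, a form of the monotonicity noted in [3, Section 2.6].

**Proposition 2.1.** *For $\rho\in\{d,\epsilon\}$ and $i\le i'\le j'\le j$,*

$$\rho(i',j')\le\rho(i,j)\qquad\text{and}\qquad\rho(j',i')\le\rho(j,i).\tag{1}$$

*Proof.* Passing from $(i,j)$ to $(i',j')$ increases neither absolute coordinate difference, which settles $d$. It also increases neither $\epsilon(i,j)=b_j^1/b_i^1$ nor $\epsilon(j,i)=b_i^2/b_j^2$. □

## 3. The Feasibility Problem

Given real thresholds $c\ge0$, $e\ge1$ and $u\ge0$, we look for a $k$-subset $R$ with

$$I_C(R)\le c,\qquad I_\epsilon(R)\le e,\qquad I_U(R)\ge u.\tag{2}$$

An unused measure is switched off by taking $c=d(1,n)$, $e=\max\{\epsilon(1,n),\epsilon(n,1)\}$ or $u=0$, respectively.

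### 3.1. Path formulation

Add two artificial nodes $0$ and $n+1$. Extend both matrices by $0$ in the new diagonal positions and by $+\infty$ in the other new positions. This preserves (1).

For $(\rho,t)\in\{(d,c),(\epsilon,e)\}$, say that $i$ *covers* $m$ if $\rho(i,m)\le t$. Every node covers itself. Let $G$ be the directed graph on $[0,n+1]$ in which a pair $(i,j)$ with $i<j$ is an arc when

- (a) $d(i,j)\ge u$, and
- (b) for both choices of $(\rho,t)$, each node strictly between $i$ and $j$ is covered by $i$ or by $j$.

**Proposition 3.1.** *A set $R=\{r_1<\dots<r_k\}$ satisfies (2) if and only if $0,r_1,\dots,r_k,n+1$ is a path in $G$. The predecessors of each node $j\ge1$ form a possibly empty interval $[a_j,z_j]$ with $z_j<j$, where the sequences $(a_j)$ and $(z_j)$ are non-decreasing and can be computed in $\mathcal O(n)$ time.*

*Proof.* By (1), the smallest distance in $R$ occurs between consecutive elements. Also by (1), a point outside $R$ is covered by $R$ exactly when one of its two neighbours in the sequence covers it. The artificial nodes cover no point of $B$ and never violate (a). This proves the first assertion.

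Condition (a) is equivalent to $i\le z_j$, where $z_j=\max\{i<j: d(i,j)\ge u\}$.

For (b), fix $(\rho,t)$. Let $\lambda(j)$ be the first node covered by $j$, and let $\mu(j)$ be the first node that covers $j$. By (1), for $j\ge1$ the last node before $j$ that $j$ does not cover is $m=\lambda(j)-1\ge0$. Hence (b) holds for $(\rho,t)$ exactly when $i\ge m$ or $i$ covers $m$, that is, when $i\ge\mu(m)$. We take $a_j$ to be the larger of the two values $\mu(\lambda(j)-1)$.

By (1), each of $z$, $\lambda$ and $\mu$ is non-decreasing, and therefore so is $a$. Each of the three is tabulated in $\mathcal O(n)$ time by a pointer that only moves to the right. □

### 3.2. Paths of prescribed length

Let $K_j$ be the set of lengths, counted in arcs, of the paths from $0$ to $j$. Call $j$ *reachable* if $K_j\neq\emptyset$. We must decide whether $k+1\in K_{n+1}$. For a reachable $j\ge1$, let $f_j$ and $g_j$ be the first and last reachable nodes in $[a_j,z_j]$.

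**Proposition 3.2.** *For every reachable $j$, the set $K_j$ is an interval $[\ell_j,L_j]$. We have $\ell_0=L_0=0$ and, for $j\ge 1$,*

$$\ell_j=\ell_{f_j}+1,\qquad L_j=L_{g_j}+1.\tag{3}$$

*Moreover, consecutive reachable nodes $h<j$ satisfy*

$$\ell_h\le\ell_j,\qquad L_h\le L_j\le L_h+1.\tag{4}$$

*Proof.* We use induction on $j$, starting from $K_0=\{0\}$. Let $j\ge1$ be reachable. The set $K_j$ is obtained by adding $1$ to the union of the intervals $K_i$ of the reachable nodes $i\in[f_j,g_j]$. By (4) for earlier nodes, both ends of these intervals are non-decreasing, and the upper end grows by at most $1$ at each step. No integer is skipped, so the union is $[\ell_{f_j},L_{g_j}]$. This proves (3).

Since $g_j\le h$, we get $L_j=L_{g_j}+1\le L_h+1$. The other two inequalities in (4) are immediate for $h=0$. For $h\ge1$, the relations $a_h\le a_j$ and $z_h\le z_j$ give $f_h\le f_j$ and $g_h\le g_j$. Then (3) and the induction hypothesis give $\ell_h\le\ell_j$ and $L_h\le L_j$. □

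**Corollary 3.3.** *Once $B$ is sorted, one can find a $k$-subset satisfying (2), or determine that none exists, in $\mathcal O(n)$ time.*

*Proof.* Process $j=1,\dots,n+1$, keeping a list of the reachable nodes that initially contains $0$. Advance one pointer to the last listed node not exceeding $z_j$. Node $j$ is reachable exactly when that node is at least $a_j$, and that node is then $g_j$. In this case advance a second pointer to $f_j$, apply (3), and append $j$ to the list. Neither pointer moves back, so the scan takes linear time.

If $k+1\in K_{n+1}$, recover a path backwards. At a node $j\ge1$ with required length $r\in K_j$, scan to the left until a predecessor $i$ with $r-1\in K_i$ is found, and continue from $i$. Each node is scanned at most once. □

## 4. Representation with a Single Quality Measure

We now search the matrix entries for the best feasible threshold. The method is a variant of sorted-matrix search [7, 9], and the device of keeping every second row and column comes from Mirzaian and Arjomandi [10].

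**Proposition 4.1.** *Let the entries of the $n\times n$ matrix $\rho\in\{d,\epsilon\}$ be divided into low and high ones, each low entry being smaller than each high entry. Suppose that a test classifies any entry in $\mathcal O(n)$ time. Then the largest low entry and the smallest high entry, where they exist, can be found in $\mathcal O(n\log n)$ time.*

*Proof.* Let $\alpha$ be the largest entry tested low so far and $\beta$ the smallest tested high, initially $-\infty$ and $+\infty$. Call a position *open* if its entry lies strictly between them. Given a list of open positions, testing their median entry closes at least half of them. We are done when no position is open.

Let $M_s$ consist of the positions whose two indices are multiples of $s$. For the powers of two $s\le n$, in decreasing order, we arrange that $M_s$ has at most $n/s$ open positions. Assume that this holds for $2s$. Initially it does, because $M_{2s}$ is empty.

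By (1), every row and column of $\rho$ is non-increasing up to the diagonal and non-decreasing after it. Its open positions therefore form at most two runs. In a run, every second multiple of $s$ is a multiple of $2s$. So a row or column with $x$ open positions at multiples of $2s$ has at most $2x+2$ at multiples of $s$.

Apply this to the at most $n/(2s)$ rows of $M_{2s}$, obtaining at most $2n/s$ open positions. Then apply it to the at most $n/s$ columns of $M_s$. This shows that $M_s$ has at most $6n/s$ open positions. List them by binary searches in the rows of $M_s$, and sort their entries. At most three median tests leave no more than $n/s$ of them open.

This round takes $\mathcal O((n/s)\log n+n)$ time, which sums to $\mathcal O(n\log n)$ over all $s$. After the round $s=1$, another $\mathcal O(\log n)$ median tests close the remaining positions. □

*Proof of Theorem 1.1(1).* Use Corollary 3.3 as the test, with the other two measures switched off. For coverage or the $\epsilon$-indicator, the feasible thresholds are the high entries, and the optimum is the smallest of them. For uniformity, they are the low entries, and the optimum is the largest. One more test returns an optimal subset. □

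## 5. Representation with Several Quality Measures

For several measures we combine Corollary 3.3 with the staircase search of [3, Sections 6.1.2 and 6.4.2].

*Proof of Theorem 1.1(2).* Consider first all three objectives $(I_C,I_\epsilon,-I_U)$. Let $X$, $Y$ and $W$ be the sorted lists of distinct entries of $d$, $\epsilon$ and $-d$. They have at most $n^2$ elements each and are computed in $\mathcal O(n^2\log n)$ time.

Call a vector in $X\times Y\times W$ *feasible* if it is componentwise at least the objective vector of some $k$-subset. Corollary 3.3 tests this in $\mathcal O(n)$ time. Every objective vector lies in $X\times Y\times W$, so the non-dominated objective vectors are exactly the minimal feasible vectors.

Let $F(x,y)$ be the least $w\in W$ for which $(x,y,w)$ is feasible, or $+\infty$ if there is none. This function is non-increasing in each argument. For fixed $x$, start with $w=+\infty$ and run through $Y$ in increasing order. At each $y$, lower $w$ to the next smaller element of $W$ as long as the resulting vector is feasible. This computes $F(x,\cdot)$ with at most $|Y|+|W|$ tests, and all of $F$ with $\mathcal O(n^4)$ tests.

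Increasing a coordinate preserves feasibility. A feasible vector is thus minimal exactly when no single coordinate can be lowered by one step. The required vectors are therefore the triples $(x,y,F(x,y))$ with

$$F(x,y)<\min\{F(x^-,y),\,F(x,y^-)\},$$

where $x^-$ and $y^-$ are the preceding list elements and a missing term counts as $+\infty$. There are at most $n^4$ such triples. One more test for each returns a subset, which attains the triple by minimality. The total time is $\mathcal O(n^5)$.

For two measures, let $Y$ and $W$ be their lists, switch off the third measure, and omit $x$. The same argument uses $\mathcal O(n^2)$ tests and $\mathcal O(n^3)$ time. □

## 6. Discussion and Conclusions

All seven representation problems rest on recursion (3). Covering requirements determine the left end of each predecessor window, and uniformity determines the right end. Adding a measure only narrows the windows, so one test serves every combination.

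The argument extends to other covering measures whose matrix has a constant diagonal and satisfies (1). An example is the directed coverage of Boehmer and Wittmann [11] for two objectives, where $\rho(i,j)=b_j^1-b_i^1$ and $\rho(j,i)=b_i^2-b_j^2$ for $i\le j$. The restriction to two objectives matters: the same authors show that the uniformity and coverage problems for the $1$-norm are NP-hard with three.

The results here are worst-case upper bounds. We do not claim that the exponents $3$ and $5$ are optimal, and we have made no experimental comparison with the algorithms of [3].
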